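# A Sharp Higher Order Chebyshev Inequality for the Weighted Majority Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

First and second order oracle bounds control the risk of a weighted majority vote through the errors of single classifiers and of pairs. We determine how much of the cancellation of errors can be certified by looking at $k$ classifiers at a time. Our main tool is a new tail inequality. If a sum of independent real random variables reaches a threshold with probability $p$, then under $k$-wise independence it does so with probability $p\,(1\pm O(\sqrt{\ln(e/p)/k}))\pm O(e^{-\Omega(k)})$. The inequality makes no assumption on the distributions, and both error terms are necessary. It gives an oracle bound that is valid under arbitrary dependence and, for independent binary classifiers, has vanishing *relative* slack. For $m+1$ classes, we show that the best bound of order $k$ has worst-case slack $\Theta(\sqrt{\ln(em)/k})$ on independent classifiers, once $k\gtrsim \ln m\,(\ln\ln m)^3$. Neither rate depends on the number of classifiers or on their weights.

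## 1 Introduction

A weighted majority vote can be far more accurate than any of its members, because their errors cancel. For independent errors the effect is well understood. The optimal weights are the log-odds of the individual accuracies [Nitzan and Paroush, 1982], and the risk is exponentially small [Berend and Kontorovich, 2015]. Independence of a whole ensemble, however, is a strong assumption that can hardly be checked.

Oracle bounds avoid this assumption. The first order bound uses individual error rates [Langford and Shawe-Taylor, 2002]. The C-bound [Lacasse et al., 2007] and the tandem bound [Masegosa et al., 2020] add the joint errors of pairs. Wu et al. [2021] unified these two second order bounds through a parametric Chebyshev-Cantelli inequality. All of these bounds hold for every ensemble, but they miss most of the cancellation. For $M$ independent classifiers with error rate $1/4$, the best of them is of order $1/M$, while the risk is $e^{-\Theta(M)}$.

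We ask how far this approach can go. How many classifiers must a bound inspect jointly in order to be valid for every ensemble and accurate for independent ones? Our contributions are as follows.

1. We prove a sharp relative-error tail inequality for sums of arbitrary $k$-wise independent random variables. In binary classification it shows that order $O(\ln(e/p)/\varepsilon^2)$ certifies a risk $p$ within a factor $1+\varepsilon$.
2. For $m+1$ classes, we show that order $O(\ln(em)/\varepsilon^2)$, plus a term $O(\ln m\,(\ln\ln m)^3)$, gives additive slack $\varepsilon$.
3. We prove lower bounds matching both rates.
4. We show that under $k$-wise independence the log-odds weights remain nearly optimal, in the relative sense, among all weightings.

## 2 Problem setup

**Majority vote.** Let $(X,Y)\sim D$, where $Y$ takes values in a set $\mathcal Y$ of $m+1\ge2$ classes. Classifiers $h_1,\dots,h_M$ with weights $\rho_i\ge0$ cast votes $V_i=h_i(X)$, and class $j$ receives the tally $N_j=\sum_i\rho_i\mathbb 1[V_i=j]$. For a true label $y$, the error event is
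$$E_y=\Big\{\max_{j\ne y}N_j\ge N_y\Big\},$$
and the risk is $L(\mathrm{MV}_\rho)=\mathbb P(V\in E_Y)$. Ties count as errors unless stated otherwise.

**Bounds of order $k$.** A function of $V$ has *order $k$* if it is a sum of functions that each depend on at most $k$ votes. An *oracle bound of order $k$* is an inequality
$$L(\mathrm{MV}_\rho)\le\mathbb E_D[P_Y(V)],$$
where each $P_y$ has order $k$ and $P_y\ge\mathbb 1_{E_y}$ everywhere. Such a bound holds for every $D$.

**Limited independence.** For a product distribution $\mu$ of the votes, let $\mathcal K_k(\mu)$ be the set of distributions that agree with $\mu$ on every set of at most $k$ votes. Linear programming duality, as in Bazzi [2009], gives
$$\min\{\mathbb E_\mu P:\ P\text{ has order }k,\ P\ge\mathbb 1_E\}=\max_{\nu\in\mathcal K_k(\mu)}\nu(E).\tag{1}$$

We write $C,c$ for positive universal constants that may change from line to line, and we put $\Lambda=\ln(em)$.

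## 3 A review of prior oracle bounds and of limited independence

Let $\bar Z=\sum_i\rho_i\mathbb 1[V_i\neq Y]$, with weights summing to one. The first order bound uses the majorant $2\bar Z$. Wu et al. [2021] use $(\bar Z-a)^2/(1/2-a)^2$ with $a<1/2$, which has order two. The choice $a=0$ gives the tandem bound, and the best $a$ gives the C-bound.

No bound of order $o(M)$ can have small slack for all $D$, since uniform approximation of majority requires degree $\Omega(M)$ [Paturi, 1992]. Accuracy must therefore be measured against a reference model, and independence is the standard model of cancellation. By (1), this leads to a question about $k$-wise independence.

For fair bits, Benjamini et al. [2012] showed that $k$-wise independence determines the probability of the unweighted majority within $O(1/\sqrt k)$. Diakonikolas et al. [2010a] allowed arbitrary weights and obtained error $\varepsilon$ with $k=O(\varepsilon^{-2}\ln^2(1/\varepsilon))$. For Gaussian variables, $k=O(\varepsilon^{-2})$ suffices [Diakonikolas et al., 2010b].

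Correctness of a multiclass vote is an intersection of $m$ halfspaces. For such events Gopalan et al. [2010] obtained $k=\tilde O(m^6/\varepsilon^2)\,\mathrm{poly}(1/\alpha)$, where $\alpha$ is the smallest nonzero probability of a vote. In Gaussian space, Klivans et al. [2026] obtained degree $\tilde O(m^3)$ for constant $\varepsilon$. O'Donnell et al. [2022] achieved polylogarithmic dependence on $m$ for fair bits, but with a specific pseudorandom generator, which does not bound (1).

These results are additive, so they say little about small risks. Schmidt et al. [1995] recover Chernoff bounds under limited independence, but not the tail probability itself. The closest relative-error result we know concerns Gaussian halfspaces and has degree polynomial in the threshold and in the inverse relative error [Diakonikolas et al., 2026].

## 4 Main Contributions

We begin with the tail inequality. It needs no boundedness, moment, or regularity assumption.

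**Theorem 1.** *Let $X_1,\dots,X_M$ be $k$-wise independent real random variables, and let $X_1',\dots,X_M'$ be independent with the same marginals. For $t\in\mathbb R$ put $p=\mathbb P(\sum_iX_i'\ge t)$. Then*
$$\Big|\,\mathbb P\Big(\sum_iX_i\ge t\Big)-p\,\Big|\le C\,p\,\sqrt{\frac{\ln(e/p)}{k}}+Ce^{-ck},$$
*where the first term is zero if $p=0$.*

The proof is in Appendix B. The right hand side is always $O(1/\sqrt k)$. This removes the logarithmic factors from the theorem of Diakonikolas et al. [2010a] and extends it to all product distributions.

Theorem 1 also transfers every tail bound for independent sums, including Bennett's inequality, the kl inequality, and exact binomial tails. If the bound gives confidence level $\delta$ under independence and $k\ge C\ln(e/\delta)$, then it gives level $\delta(1+C\sqrt{\ln(e/\delta)/k})$ under $k$-wise independence, at the same threshold.

The second result treats the multiclass error event itself, without relaxing it to $\{\bar Z\ge1/2\}$.

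**Theorem 2.** *Let $k\ge C\Lambda\ln^3(e\Lambda)$. For all weights $\rho$, labels $y$, product distributions $\mu$, and $\nu\in\mathcal K_k(\mu)$,*
$$|\nu(E_y)-\mu(E_y)|\le C\sqrt{\Lambda/k}.$$

The proof is in Appendix C. The two theorems give the following oracle bound.

**Theorem 3.** *Fix $\rho$, $k$, and product distributions $(\mu_y)_{y\in\mathcal Y}$. There is an oracle bound $L(\mathrm{MV}_\rho)\le B_k(D)$ of order $k$, valid for every $D$, with the following property. Suppose that for each $y$ the law of the votes given $Y=y$ belongs to $\mathcal K_k(\mu_y)$.*

*(a) If $k\ge C\Lambda\ln^3(e\Lambda)$, then $B_k(D)\le L(\mathrm{MV}_\rho)+C\sqrt{\Lambda/k}$.*

*(b) If $m=1$, $p=\mathbb E[\mu_Y(E_Y)]>0$, and $k\ge C\ln(e/p)$, then*
$$B_k(D)\le\Big(1+C\sqrt{\ln(e/p)/k}\Big)L(\mathrm{MV}_\rho).$$

*Proof.* Let $P_y$ attain the minimum in (1) for $\mu_y$ and $E_y$. Given $Y=y$, both the bound and the risk have the form $\nu(E_y)$ for some $\nu\in\mathcal K_k(\mu_y)$. Theorem 2 gives (a).

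For (b), apply Theorem 1 for each $y$ and average, using concavity of $x\sqrt{\ln(e/x)}$. The condition on $k$ absorbs the exponential term. Thus both the bound and the risk are within $Cp\sqrt{\ln(e/p)/k}\le p/2$ of $p$. ∎

Part (a) extends to some correlated ensembles. If the conditional laws of the votes are instead bounded by $R\mu_y$, then the slack is at most $CR\sqrt{\Lambda/k}$, because $P_y-\mathbb 1_{E_y}\ge0$.

Finally, the rates cannot be improved. By (1), the next theorem limits every oracle bound of order $k$.

**Theorem 4.** *Let $k\ge1$, and let $n$ be the smallest even integer above $k$.*

*(a) For every integer $t\in(n/2,n]$, there are a binary vote, a product distribution $\mu$ with $\mu(E_y)=p=\mathbb P(\mathrm{Bin}(n,\frac12)\ge t)$, and $\nu\in\mathcal K_k(\mu)$ such that $\nu(E_y)-p\ge cp\sqrt{\ln(e/p)/k}$.*

*(b) For every $m\geq1$, there are a vote over $m+1$ classes, a product distribution $\mu$, and $\nu\in\mathcal K_k(\mu)$ such that $\nu(E_y)-\mu(E_y)\ge c\min\{1,\sqrt{\Lambda/k}\}$.*

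*(c) The last term in Theorem 1 cannot be replaced by $e^{-\omega(k)}$.*

The proof is in Appendix D.

## 5 From oracle bounds to weight tuning

Theorem 1 is two-sided and holds for all weights, so it also compares different weightings.

**Corollary 5.** *Consider binary classification with ties broken by a fair coin. Suppose that the errors are $k$-wise independent, with rates $L(h_i)\in(0,1/2)$. Let $\rho_i^*\propto\ln\frac{1-L(h_i)}{L(h_i)}$, and let $p$ be the risk of $\rho^*$ under full independence. If $k\ge C\ln(e/p)$, then*
$$L(\mathrm{MV}_{\rho^*})\le\Big(1+C\sqrt{\ln(e/p)/k}\Big)\min_\rho L(\mathrm{MV}_\rho).$$

*Proof.* Under full independence, any $\rho$ has risk $q\ge p$ [Nitzan and Paroush, 1982]. The risk is the average of two tail probabilities of the weighted error sum. Theorem 1 and concavity therefore give
$$|L(\mathrm{MV}_\rho)-q|\le Cq\sqrt{\ln(e/p)/k}\le q/2.$$
Apply this to $\rho$ and to $\rho^*$. ∎

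## 6 Discussion

We have determined the optimal worst-case rate at which bounds of increasing order capture the cancellation of independent errors. The required order depends logarithmically on the risk in the binary case and on the number of classes in the multiclass case. It does not grow with the size of the ensemble.

Several questions remain. Theorem 2 is additive, and it leaves open the window $\Lambda\lesssim k\lesssim\Lambda\ln^3(e\Lambda)$. We have not optimized the constants. Our results are oracle bounds: efficient computation of the majorants and their PAC-Bayesian estimation, which Wu et al. [2021] achieved at order two, remain open at higher orders.

## A Three lemmas

Throughout the appendices the votes take finitely many values, $\nu\in\mathcal K_k(\mu)$, and $V'\sim\mu$ is independent of $V$. Unmarked expectations are under $\mu$. An *additive statistic* is $S=\sum_ia_i(V_i)\in\mathbb R^d$. Its increments and its *capped variance* are
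$$d_i=a_i(V_i)-a_i(V_i'),\qquad \operatorname{cv}(S)=\sum_i\mathbb E\min\{1,\|d_i\|_1^2\}.$$

**Scaling.** Our events are defined by inequalities on a finite space. After a small shift of the thresholds, none of these is attained with equality. We can then append voters of tiny weight without changing the event.

We append fair coins that are independent of everything else under both $\mu$ and $\nu$. For Theorem 2, each class gets coins that either vote for it or abstain. This preserves $k$-wise independence. The map $\eta\mapsto\operatorname{cv}(S/\eta)$ is continuous, nonincreasing, and tends to zero. With enough coins, the sum in Theorem 1 and each tally in Theorem 2 can therefore be scaled to any capped variance in $(0,k]$.

**Cited facts.** A function on $\mathbb R$ is *band-limited* if its Fourier transform is supported in $[-1,1]$. We write $\operatorname{sinc}u=\sin(u)/u$. Besides the Berry-Esseen theorem, we use three known results.

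- *Bernstein's inequality.* A band-limited $f$ satisfies $\|f^{(l)}\|\le\|f\|$ for all $l$, in the supremum norm and in $L^1$.
- *Esseen [1968].* A real additive statistic satisfies $\sup_s\mu(|S-s|\le1)\le C/\sqrt{\operatorname{cv}(S)}$.
- *Kane [2014].* For an intersection of $m$ halfspaces and a uniform point of $\{-1,1\}^T$, the expected number of coordinates whose flip changes membership is at most $C\sqrt{T\ln(em)}$.

### A.1 Smooth functions

Smoothing by band-limited functions is used by Diakonikolas et al. [2010b], and expansions of products by Gopalan et al. [2015]. The following lemma combines these ideas and also permits arbitrary dependence on the large increments.

Call voter $i$ *large* if $\|d_i\|_1>1$ and *small* otherwise. Put
$$\omega=\{(i,V_i):i\text{ large}\},\qquad Z=\sum_{i\text{ small}}d_i.$$
Then $S-Z$ is a function of $(V',\omega)$.

**Lemma 6.** *There is $c_0\in(0,1)$ such that the following holds whenever $d+\operatorname{cv}(S)\le c_0k$. Let $\Psi(\omega,z)$, which may also depend on $V'$, be entire in $z$ with $|\partial_z^\alpha\Psi(\omega,0)|\le A2^{|\alpha|}$ for all $\omega$ and $\alpha$. If $|f(V)|\le A$ and $f(V)\le\Psi(\omega,Z)$ always, then*
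$$\mathbb E_\nu f\le\mathbb E_\mu\Psi(\omega,Z)+CAe^{-c_0k}.$$
*In particular, if $g$ and all its partial derivatives are bounded by $A$, then $|\mathbb E_\nu g(S)-\mathbb E_\mu g(S)|\le CAe^{-c_0k}$.*

*Proof.* Use the norm $\sup_{\omega,\alpha}2^{-|\alpha|}|\partial^\alpha_z\Psi(\omega,0)|$. In this norm each operator $\partial_j$ has norm at most $2$.

For large $i$, let $T_i$ be the operator that inserts $(i,V_i)$ into the first argument. It is a contraction. For small $i$, let $T_i=\exp\langle d_i,\partial\rangle$, which translates $z$ by $d_i$. These operators commute. Define
$$F(\zeta)=\Big[\prod_i\big(I+\zeta(T_i-I)\big)\Psi\Big](\emptyset,0)=\sum_lF_l\zeta^l.$$
Then $F(1)=\Psi(\omega,Z)$, and for fixed $V'$ the coefficient $F_l$ has order $l$.

Let $|\zeta|\le2$. A large factor has norm at most $1+2|\zeta|$. The entire function $e^{-\zeta x}(1+\zeta(e^x-1))-1$ is divisible by $\zeta x^2$. Hence a small factor equals $\exp(\zeta\langle d_i,\partial\rangle)$ times an operator of norm at most $1+C|\zeta|\|d_i\|_1^2$. Multiplying the factors gives
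$$|F(\zeta)|\le Ae^{C_0|\zeta|\Gamma},\qquad \Gamma=\|Z\|_1+\sum_i\min\{1,\|d_i\|_1^2\}.$$
By Cauchy's estimate, $|F_l|\le Ax^{-l}e^{C_0x\Gamma}$ for all $x\in(0,2]$.

Let $q$ be the largest even integer not exceeding $k$, and put $P=\sum_{l<q}F_l$. If $C_0\Gamma\le q/4$, the choice $x=2$ gives $|P-F(1)|\le2Ae^{-q/6}$. Otherwise, the choice $x=q/(4C_0\Gamma)$ gives $|P|+A\le A(C_1\Gamma/q)^q$.

For $s\in\{-1,1\}^d$, define $\Gamma_s$ by replacing $\|Z\|_1$ in $\Gamma$ with $\langle s,Z\rangle$, so that $\Gamma=\max_s\Gamma_s$. In both cases above, $f\le P+R$ and $P\le\Psi(\omega,Z)+R$, where
$$R=2Ae^{-q/6}+A\sum_s(C_1\Gamma_s/q)^q.$$
The second case uses $\Psi\ge f\ge-A$. Given $V'$, both $P$ and $R$ have order $k$. Therefore $\mathbb E_\nu f\le\mathbb E_\mu\Psi+2\mathbb E_\mu R$.

Under $\mu$, the $d_i$ are independent and symmetric. So $\Gamma_s$ is a sum of independent terms bounded by $2$, whose means and second moments each sum to at most $4\operatorname{cv}(S)$. With $b=eC_1$,
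$$\mathbb E\Gamma_s^q\le(q/b)^q\,\mathbb E\big[e^{b\Gamma_s}+e^{-b\Gamma_s}\big]\le2(q/b)^qe^{C\operatorname{cv}(S)}.$$
Thus $\mathbb ER\le2Ae^{-q/6}+A2^{d+1}e^{-q+C\operatorname{cv}(S)}$, which proves the claim for small $c_0$. For the last assertion, take $f=\pm g(S)$ and $\Psi(\omega,z)=\pm g(S-Z+z)$. ∎

### A.2 Dependence between the tallies

The tallies are dependent even under $\mu$. We control this with a Hölder inequality of the kind proved for permutations by Carlen et al. [2006].

**Lemma 7.** *Let the votes be independent. If each $f_j\ge0$ depends only on the set of voters choosing class $j$, then*
$$\mathbb E\prod_jf_j\le\prod_j(\mathbb Ef_j^2)^{1/2}.$$

*Proof.* Integrating out one voter at a time reduces the claim to a single voter. Each $f_j$ is then a monotone function of one bit. By Cauchy-Schwarz between the increasing and the decreasing functions, it suffices to prove $\mathbb E\prod f_j^2\le\prod\mathbb Ef_j^2$ within each group.

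By continuity and scaling, assume $f_j(0)=1$, and put $y_j=\mathbb Ef_j^2-1$. The claim becomes $1+\sum y_j\le\prod(1+y_j)$. This holds because the $y_j\geq-1$ have a common sign. ∎

### A.3 Anti-concentration

The next proof uses the block argument of Peres [2004]. Part (b) is a variant of the Littlewood-Offord theorem for polytopes of O'Donnell et al. [2022].

**Lemma 8.** *Let $S,S_1,\dots,S_m$ be real additive statistics of capped variance at least $K$. Let $\ell\ge1$ and $\gamma=C\sqrt{\ell/K}$, with $C$ large enough. For all $s,t\in\mathbb R$:*

*(a) $\mu(s\le S\le s+1)\le\gamma\,(\mu(S\ge s)+e^{-\ell})$.*

*(b) $\mu(s\le\max_jS_j\le s+1)\le C\sqrt{\Lambda/K}$.*

*(c) If $\gamma\le1/2$ and $\beta\ge2\gamma$, then*
$$\mathbb E\,\frac{e^{-\min\{\beta|S-t|,\ell\}}}{(1+|S-t|)^2}\le C\gamma\,\big(\mu(S\ge t)+e^{-\ell}\big).$$

*Proof.* We may assume that $K/\ell$ in (a), and $K/\Lambda$ in (b), exceeds a large constant, since otherwise the claims are trivial. Assign the voters independently and uniformly to $T=\lfloor K/b\rfloor$ blocks, where $b$ is a large constant.

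Fix one statistic, and call a block *poor* if it contributes less than $b/2$ to the capped variance. By Chebyshev's inequality, a block is poor with probability at most $4/b$. Lemma 7, applied to the block labels, gives $\mathbb E\,2^{\#\text{poor}}\le e^{6T/b}$. So at most $T/2$ blocks are poor, except with probability $e^{-cT}$.

Given the blocks, consider the change in the statistic when $V$ is replaced by $V'$ on one block. These changes are independent and symmetric. By Esseen's inequality, for a block that is not poor the change exceeds $1$ with probability at least $1/4$. Hence, except with probability $Ce^{-cT}$, at least $T/16$ changes exceed $1$ and at least $T/16$ are below $-1$.

Now generate $(V,V')$ by drawing two copies of each block and using a fair sign $\sigma_l$ to decide which copy belongs to $V$. Given the copies, every statistic is affine in the signs.

For (b), a nonexceptional point with $s\le\max_jS_j\le s+1$ leaves the set $\{\max_jS_j\le s+1\}$ under at least $T/16$ flips. By Kane's theorem, the probability in (b) is at most $C\sqrt{\Lambda/T}+Cme^{-cT}$, as required.

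For (a), orient the signs so that $S$ is nondecreasing in each. The expected number of flips that leave $\{S\ge s\}$ is then
$$\mathbb E\Big[\mathbb 1[S\ge s]\sum_l\sigma_l\Big]\le\sqrt{2T\ell}\,\mu(S\ge s)+\sqrt T e^{-\ell},$$
by Hoeffding's inequality. A nonexceptional point with $s\le S\le s+1$ has at least $T/16$ such flips. The exceptional probability is at most $Ce^{-\ell}/\sqrt K$, and (a) follows.

For (c), put $F(s)=\mu(S\ge s)+e^{-\ell}$. Part (a) gives $F(s)\le e^{2\gamma}F(s+1)$. For integers $n\ge0$, the interval $[t+n,t+n+1]$ therefore has mass at most $\gamma F(t)$. The interval $[t-n-1,t-n]$ has mass at most $\gamma\min\{2,e^{2\gamma(n+1)}F(t)\}$. Summing over $n$ proves (c). ∎

## B Proof of Theorem 1

It suffices to treat finitely valued variables. Indeed, replace $X_i$ by $2^{-n}\lceil2^nX_i\rceil$ clipped to $[-n,n]$. The indicators of the tail event then converge almost surely under both laws. We may also assume that $k$ exceeds a large constant. Scale the sum $S$ and the threshold so that $\operatorname{cv}(S)=K=c_0k/4$.

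A fixed smoothing kernel is not enough for a relative error, because its tail reaches the bulk of the distribution. We tilt the kernel exponentially, and we let the tilt depend on the large voters.

**Step 1: tilted approximations of the step.** Approximations of this type go back to Graham and Vaaler [1981]. Let $\phi_0$ be the probability density proportional to $\operatorname{sinc}^4(u/4)$, and let
$$\kappa_0(u)=\operatorname{sinc}^2(u/2)+\operatorname{sinc}^2((u-\pi)/2).$$
Both functions are band-limited, and $\kappa_0(u)\asymp(1+u^2)^{-1}$.

For $\theta\in[0,1]$, put $f_\theta(u)=e^{-\theta u}\mathbb 1[u\ge0]$. We claim that $|f_\theta*\phi_0-f_\theta|\le C\kappa_0$. This is clear for $|u|\le1$. For $|u|>1$, shifts larger than $|u|/2$ have $\phi_0$-mass $O(|u|^{-3})$. For smaller shifts, use Taylor's theorem, the evenness and finite variance of $\phi_0$, and the bound $|f_\theta''|\le\theta^2e^{-\theta|u|/2}\le C/u^2$.

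Define $F_\theta(u)=e^{\theta u}(f_\theta*\phi_0)(u)$ for $\theta\ge0$, and $F_\theta(u)=1-F_{-\theta}(-u)$ for $\theta<0$. For a universal $C_2$ and all $|\theta|\le1$,
$$|F_\theta(u)-\mathbb 1[u\ge0]|\le C_2e^{\theta u}\kappa_0(u).\tag{2}$$
By Bernstein's inequality, the $l$-th derivatives of $F_\theta(u)$ and of $e^{\theta u}\kappa_0(u)$ are at most $C2^l(1+e^{\theta u})$ in absolute value.

**Step 2: choice of the tilt.** Let $U$ be a constant plus a sum of independent variables with values in $[-1,1]$. We claim that some $\theta\in[-1,1]$ satisfies
$$\mathbb E\big[e^{\theta U}\kappa_0(U)\big]\le C\,\mathbb Ee^{-|U|}.\tag{3}$$

Let $\theta$ minimize $\mathbb Ee^{\theta U}$ on $[-1,1]$. Under the tilted law $\mathbb P_\theta\propto e^{\theta U}\mathbb P$, the summands remain independent and bounded. Let $a$ and $\sigma^2$ be the mean and variance of $U$ under this law. The first order condition gives $\theta a=-|a|$.

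By the Berry-Esseen theorem, every unit interval has $\mathbb P_\theta$-mass at most $C/(1+\sigma)$. Hence $\mathbb E_\theta\kappa_0(U)\le C/(1+\sigma)$.

For a large constant $b$, we also have $\mathbb P_\theta(|U-a|\le b)\ge c/(1+\sigma)$. This follows from Berry-Esseen if $\sigma\ge b/2$, and from Chebyshev's inequality otherwise. On this event $|U|+\theta U\le2b$. Therefore $\mathbb E_\theta\kappa_0(U)\le C\,\mathbb E_\theta e^{-|U|-\theta U}$, which is (3).

**Step 3: comparison of the two laws.** Write $S-t=u_0+Z$, where $u_0$ is a function of $(V',\omega)$. Under $\mu$ and given $(V',\omega)$, the variable $Z$ is a sum of independent terms in $[-1,1]$.

If $|u_0|\le2K$, choose $\theta$ by Step 2 for the conditional law of $u_0+Z$. Otherwise put $\theta=-\operatorname{sign}u_0$. In both cases $\theta u_0\le2K$. Define
$$\Psi^\pm(\omega,z)=F_\theta(u_0+z)\pm C_2e^{\theta(u_0+z)}\kappa_0(u_0+z).$$
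By (2), $\Psi^-\le\mathbb 1[S\ge t]\le\Psi^+$ at $z=Z$. Lemma 6 applies to $\Psi^+$ and to $-\Psi^-$ with $A=Ce^{2K}$. It gives
$$|\nu(S\ge t)-p|\le C\,\mathbb E\big[e^{\theta(S-t)}\kappa_0(S-t)\big]+Ce^{-2K}.$$

On $\{|u_0|\le2K\}$ we use (3). The complement contributes at most $Ce^{-2K}\mathbb Ee^{|Z|}\le Ce^{-K}$, because $\mathbb Ee^{\pm Z}\le e^K$ by symmetry of the increments. Thus
$$|\nu(S\ge t)-p|\le C\,\mathbb Ee^{-|S-t|}+Ce^{-K}.$$

Finally, apply Lemma 8(c) with $\beta=1/2$ and $\ell=\min\{\ln(e/p),ck\}$, where $c$ is small enough that $\gamma\le1/4$. This gives
$$\mathbb Ee^{-|S-t|}\le C\sqrt{\ell/k}\,(p+e^{-\ell}),$$
and the theorem follows. ∎

## C Proof of Theorem 2

Let the true class be $0$, and put $N^*=\max_{j\ge1}N_j$ and $\varepsilon=\sqrt{\Lambda/k}$. By taking the constant in the hypothesis large, we may assume that $\varepsilon^{2/3}\ln(e\Lambda)$ is below any prescribed constant.

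Inclusion-exclusion over the classes needs about $\ln(1/\varepsilon)$ factors, and resolving all of them finely would lose the sharp rate. We therefore use two resolutions, with only a constant number of fine factors in any term. Put
$$K=\frac{c_0k}{100},\qquad\bar\varepsilon=\varepsilon^{2/3},\qquad\bar K=\frac{\Lambda}{\bar\varepsilon^2}=\bar\varepsilon k,\qquad\lambda=200\ln\frac1\varepsilon,\qquad r=\lceil C_3\lambda\rceil,$$
where $C_3$ is a large constant. Choose scales $\eta_j\le\bar\eta_j$ with $\operatorname{cv}(N_j/\eta_j)=K$ and $\operatorname{cv}(N_j/\bar\eta_j)=\bar K$.

The increments of $N_j$ and $N_0$ have a nonpositive product. Hence, for all $\eta>0$,
$$\operatorname{cv}\big((N_j-N_0)/\eta\big)\ge\max\{\operatorname{cv}(N_j/\eta),\operatorname{cv}(N_0/\eta)\}.\tag{4}$$

**Step 1: kernels.** Let $\beta=C\bar\varepsilon$ be twice the value of $\gamma$ in Lemma 8 for capped variance $\bar K$ and $\ell=\Lambda$. Define
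$$w(u)=(1+|u|)^{-3}e^{-\min\{\beta|u|,\Lambda\}}.$$
Then $w(u)w(v)\le w(u-v)\le w(u)/w(v)$, and $|w'|\le4w$ almost everywhere.

In the manner of Ingham [1934], let $\phi$ be the probability density proportional to
$$\operatorname{sinc}^6(u/12)\prod_{i=0}^{\lceil\log_2\Lambda\rceil}\operatorname{sinc}^{6\cdot2^i}(\beta u/2^i).$$
This function is band-limited, because $\frac12+6\beta(\lceil\log_2\Lambda\rceil+1)\le1$. It equals $1$ at the origin and is $1$-Lipschitz by Bernstein's inequality, so its integral is at least $1$.

Factor $i$ is at most $e^{-2^{i+2}}$ when $\beta|u|\ge2^{i+1}$. So the product over $i$ is at most $e^{2-\min\{\beta|u|,\Lambda\}}$, and $\int\phi/w\le C$.

It follows that $\phi*w\asymp w$, and that the distribution function $g$ of $\phi$ has tails at most $Cw$. For a suitable constant, $\kappa=C\,\phi*w$ therefore satisfies
$$|g(u)-\mathbb 1[u\ge0]|\le\kappa(u),\qquad\kappa\asymp w,\qquad|\kappa'|\le4\kappa.$$
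Let $G$ be the distribution function with density proportional to $\kappa$. The functions $g,\kappa,G$ are band-limited, and $g(0)=G(0)=1/2$.

For a threshold $t$ and $j\ge1$, put $u_j=(N_j-t)/\eta_j$ and $I_j=\mathbb 1[N_j\ge t]$. Define the fine and coarse quantities
$$g_j=g(u_j),\qquad x_j=\kappa(u_j),\qquad G_j=G\Big(\frac{N_j-t}{\bar\eta_j}\Big),\qquad\bar x_j=2G_j(1-G_j).$$
Since $\bar\eta_j\ge\eta_j$ and $w\le C\min\{G,1-G\}$,
$$|I_j-g_j|\le x_j\le CG_j,\qquad|I_j-G_j|\le\bar x_j\le2G_j,\qquad G_j\ge G(u_j)/2.\tag{5}$$

Let $W=\sum_jG_j$. Its mean decreases continuously from $m$ to $0$ as $t$ increases. Choose $t_*$ with $\mathbb EW=\lambda$ at $t=t_*$, and set $t_*=-\infty$ if $m\le\lambda$.

The tails of $G$ are at most $C(1+|u|)^{-2}e^{-\min\{\beta|u|,\Lambda\}}$. Lemma 8(c), together with $I_j\le2G_j$ and $me^{-\Lambda}\le1$, gives
$$\sum_j\mathbb E\bar x_j\le C\bar\varepsilon\lambda\qquad\text{for every fixed }t\ge t_*.\tag{6}$$

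**Step 2: a pointwise expansion.** For $A\subseteq\{1,\dots,m\}$, write $G_A=\prod_{j\in A}G_j$ and $\Pi_A=\prod_{j\notin A}(1-G_j)$. Let $e_6$ be the sixth elementary symmetric polynomial. Apply Taylor's theorem to $s\mapsto\prod_j(1-G_j-s(I_j-G_j))$, whose factors lie in $[0,1]$ for $s\in[0,1]$. This gives
$$\Big|\mathbb 1[N^*<t]-\sum_{|A|\le5}\Pi_A\prod_{j\in A}(G_j-I_j)\Big|\le e_6(\bar x).$$

By (5), replacing each $I_j$ by $g_j$ changes the sum by at most $CQ_t$, where
$$Q_t=\sum_{|A|\le5}\sum_{j\in A}x_jG_{A\setminus j}\Pi_A\le16D_t,\qquad D_t=\sum_jx_j\prod_{l\ne j}(1-G_l/2).$$
To see the inequality, expand $\prod_{l\neq j}((1-G_l)+G_l/2)$.

Let $\tilde\Pi_A$ consist of the terms of $\Pi_A$ of degree less than $r$. Taylor's theorem gives $|\Pi_A-\tilde\Pi_A|\le W^r/r!$. Define
$$P_t=\sum_{|A|\le5}\tilde\Pi_A\prod_{j\in A}(G_j-g_j),\qquad J_t=(1+W)^5\frac{W^r}{r!},$$
and let $\tilde Q_t$ be $Q_t$ with $\tilde\Pi_A$ in place of $\Pi_A$. By (5), each of these two truncations costs at most $CJ_t$. For suitable constants, $R_t=C\tilde Q_t+e_6(\bar x)+C'J_t$ therefore satisfies
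$$\big|\mathbb 1[N^*<t]-P_t\big|\le R_t\le C\big(D_t+e_6(\bar x)+J_t\big).\tag{7}$$

**Step 3: transfer from $\mu$ to $\nu$.** Call a *monomial* any product of at most five fine factors $g_j$ or $x_j$ and at most $2r$ coarse factors $G_j$, with repetitions allowed. Both $P_t$ and $R_t$ are linear combinations of monomials. Their coefficients do not depend on $t$ and have total absolute value at most $(Cm)^{2r}$.

Put $t(s)=\max\{N_0-\eta_0s,t_*\}$. Let $H_t$ be any such combination, and let $\psi$ be band-limited with $\|\psi\|_1\le C$. We claim that
$$\Big|(\mathbb E_\nu-\mathbb E_\mu)\int\psi(s)H_{t(s)}\,ds\Big|\le\varepsilon,\qquad|(\mathbb E_\nu-\mathbb E_\mu)H_t|\le\varepsilon\ \text{ for fixed }t.\tag{8}$$

For one monomial, substitute $s'=N_0/\eta_0-s$. The tally $N_0$ then appears only in $\psi(N_0/\eta_0-s')$. Regard the integral as a function of $N_0/\eta_0$ and of one scaled tally for each factor. By Bernstein's inequality, all its partial derivatives are bounded by $C$.

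This vector statistic has dimension at most $2r+6$. By Cauchy-Schwarz, its capped variance is at most $42K+28r^2\bar K$. These two quantities sum to at most $c_0k$, since $r^2\bar\varepsilon$ is small. Lemma 6 bounds the total discrepancy by $(Cm)^{2r}e^{-c_0\Lambda/\varepsilon^2}\le\varepsilon$. The same argument applies to fixed $t$.

**Step 4: four estimates.**

*(i) For every $s$, $\mathbb ED_{t(s)}\le C\varepsilon$.* It suffices to bound $\mathbb ED_t$ for finite $t=t_*$ and for $t=N_0-\eta_0s$. In both cases the $u_j$ are additive statistics with capped variance at least $K$, by (4).

Let $\xi_1,\dots,\xi_m$ be independent, each drawn from $G$ with probability $1/4$ and equal to $+\infty$ otherwise. Then $x_j\le C\,\mathbb P_\xi(0\le u_j-\xi_j\le1)$. By (5), also $1-G_l/2\le\mathbb P_\xi(u_l-\xi_l<0)$. Summing over disjoint events gives
$$D_t\le C\,\mathbb P_\xi\Big(0\le\max_j(u_j-\xi_j)\le1\Big).$$
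Condition on $\xi$ and apply Lemma 8(b).

*(ii) $\mathbb E\sup_{t\ge t_*}J_t\le C\varepsilon$.* We have $J_t\le C2^{-r}e^{3W}$, and $W$ is largest at $t_*$. There Lemma 7 gives $\mathbb Ee^{3W}\le e^{e^6\lambda/2}$. A large enough $C_3$ proves the claim.

*(iii) $\mathbb E\sup_{t\ge t_*}e_6(\bar x)\le C\varepsilon$.* Divide $[t_*,\infty]$ into at most $\lambda/\bar\varepsilon+1$ intervals, on each of which $\mathbb EW$ decreases by at most $\bar\varepsilon$. On an interval $[t',t'']$ we have $\bar x_j\le2f_j$, where
$$f_j=G_j(t')\big(1-G_j(t'')\big)\le\tfrac12\bar x_j(t')+G_j(t')-G_j(t'').$$
By (6), $\sum_j\mathbb Ef_j\le\tau$, where $\tau=C\bar\varepsilon\lambda\le1$. Lemma 7 with $z=\tau^{-1/2}$ gives
$$z^6\,\mathbb Ee_6(f)\le\mathbb E\prod_j(1+zf_j)\le e^{(z+z^2/2)\tau}\le e^{3/2}.$$
Each interval thus contributes at most $C\tau^3$. The total is at most $C\bar\varepsilon^2\lambda^4\le C\varepsilon$.

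*(iv) Both $\mu(N^*<t_*)$ and $\nu(N^*<t_*)$ are at most $C\varepsilon$.* Assume that $t_*$ is finite, and put $U=\sum_j(G_j-\bar x_j)$ at $t=t_*$. By (5), $U\le0$ on $\{N^*<t_*\}$. By (6), $\mathbb EU\ge\lambda/2$.

Since $|G_j-\bar x_j|\le G_j$, Lemma 7 gives $\mathbb Ee^{z(U-\mathbb EU)}\le e^{2z^2\lambda}$ for $|z|\le1/4$. Choose an even $q\in[\lambda/128,\lambda/64]$ and take $z=\pm\frac12\sqrt{q/\lambda}$. Then
$$\mathbb E\Big(1-\frac U{\mathbb EU}\Big)^q\le2\big(4\sqrt{q/\lambda}\big)^q\le2^{1-q}\le2\varepsilon.$$
The function $(1-U/\mathbb EU)^q$ majorizes $\mathbb 1[N^*<t_*]$. It is a combination of monomials covered by (8), so the estimate also holds under $\nu$.

**Step 5: the true class.** Put $v=(N_0-N^*)/\eta_0$. The indicator $\mathbb 1[v>0]$ of a correct vote lies between $F^-$ and $F^+$, where
$$F^\pm=g(v)\pm\kappa(v)=\int\psi^\pm(s)\,\mathbb 1[N^*<N_0-\eta_0s]\,ds,\qquad\psi^\pm=\phi\pm\kappa'.$$
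By (4) and Lemma 8(b), $v$ falls in any unit interval with $\mu$-probability at most $C\varepsilon$. Hence $\mathbb E_\mu(F^+-F^-)\le C\varepsilon$.

The function $\bar\psi=\phi+4\kappa$ is band-limited, dominates $|\psi^\pm|$, and has integral at most $C$. By (7),
$$\Big|F^\pm-\int\psi^\pm(s)P_{t(s)}\,ds\Big|\le\int\bar\psi(s)R_{t(s)}\,ds+C\,\mathbb 1[N^*<t_*].$$
Under $\mu$, the right hand side has mean at most $C\varepsilon$, by (7) and Step 4. Under $\nu$, the same holds by (8) and (iv). Applying (8) to $P_t$ now gives $|\mathbb E_\nu F^\pm-\mathbb E_\mu F^\pm|\le C\varepsilon$. Together with the bound on $\mathbb E_\mu(F^+-F^-)$, this proves the theorem. ∎

## D Proof of Theorem 4

We use the familiar fact that $n$ fair bits conditioned on their parity are $(n-1)$-wise independent. Let $B\sim\mathrm{Bin}(n,\frac12)$, $t=n/2+x$, and $p=\mathbb P(B\ge t)$. Since $\sum_{l\ge t}(-1)^l\binom nl=(-1)^t\binom{n-1}{t-1}$, conditioning on $B\equiv t\pmod2$ raises this tail probability by
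$$b=2^{-n}\binom{n-1}{t-1}=\frac tn\,\mathbb P(B=t)\le p.$$

Comparison with a geometric series gives $p\le\mathbb P(B=t)\frac{t+1}{2x+1}$, so $b/p\ge x/n$. Stirling's formula gives $b\ge c/\sqrt n$ for $x\le\sqrt n$. With the standard lower bound on binomial tails, we obtain
$$\frac bp\ge c\sqrt{\frac{1+x^2/n}{n}},\qquad\ln\frac ep\le C\Big(1+\frac{x^2}n\Big).\tag{9}$$

**(a)** Take $n$ voters of weight $1$ that each err with probability $1/2$. Add one voter of weight $2x-1$ that is always correct. The vote errs exactly when $B\ge t$. Conditioning on the parity and using (9) proves the claim.

**(b)** For $m\le3$, use (a) with $x=1$, for which $p\ge1/4$. For $m\ge4$, let $t$ be the largest threshold with $p\ge1/m$, and put $s=\lceil1/(8p)\rceil\le m/2$.

Form $s$ committees, each with $n$ voters of weight $1$. Every committee has two wrong classes of its own, and its members choose between them uniformly. Add one always correct voter of weight $t-\frac12$. Under $\mu$, each committee defeats the true class with probability $2p$.

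Under $\nu$, condition each committee on its parity, independently of the others. Since $n$ is even, the probability of defeat becomes $2(p+b)$. Therefore
$$\nu(E_y)-\mu(E_y)=(1-2p)^s-(1-2p-2b)^s\ge2bs\big(1-4p(s-1)\big)\ge\frac b{8p}.$$
If $t=n$, this is $1/8$. Otherwise $\mathbb P(B\ge t+1)<1/m$, so (9) gives $\Lambda\le C(1+x^2/n)$ and hence $b/p\ge c\sqrt{\Lambda/k}$.

**(c)** Take $10k$ fair bits. By Carathéodory's theorem, some $k$-wise independent distribution is supported on at most $\sum_{i\le k}\binom{10k}i\le(10e)^k$ points. Flip coordinates so that its heaviest atom is the all-ones vector. The sum of the bits then reaches $10k$ with probability at least $(10e)^{-k}$, whereas $p=1024^{-k}$. ∎
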